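# Personalized Federated $\mathcal X$-armed Bandit with Unknown Shifts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study personalized federated $\mathcal X$-armed bandits in which the $M$ local objectives are unknown translates of one unknown function. The clients may then have no good arm in common. We determine the minimax regret per client up to logarithmic factors, for every $M$ and every horizon $T$. It is
$$M^{-\frac1{d+2}}T^{\frac{d+1}{d+2}}+T^{\frac{\kappa+1}{\kappa+2}},$$
where $d$ is the near-optimality dimension and $\kappa$ is an explicit *alignment dimension*. For Lipschitz objectives on a $D$-dimensional cube, $\kappa=\max_{1\le r\le D}\min\{2d,r\}/(r+2)<1$. The part of the regret that collaboration cannot remove therefore has exponent below $2/3$ in every dimension. Our algorithm, `PF-AE`, attains this rate for every client, does not know $d$, and uses logarithmically many messages per client.

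## 1 Introduction

Federated bandit algorithms let several clients divide the cost of exploration. This matters most on continuous domains, where a single client pays regret of order $T^{(d+1)/(d+2)}$, which is nearly linear for large $d$ (Kleinberg, 2004; Bubeck et al., 2011). Li et al. (2022) showed how to divide this cost when all clients optimize their average objective. Li, Song and Honorio (2023) introduced the personalized problem, where each client seeks its own optimum. They asked which notion of similarity makes collaboration useful there.

The guarantee for their algorithm, `PF-PNE`, improves on independent learning when some arm is nearly optimal for the clients on average. Other collaborative models assume close rewards or parameters (Wang et al., 2021; Huang et al., 2025), clusters with equal rewards or rankings (Pal et al., 2023; Ma et al., 2026), or a small common pool of optimal arms (Azizi et al., 2022). In all of them, clients learn from each other which arms are good.

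The synthetic experiments of Li, Song and Honorio use a different kind of similarity: each client receives a randomly shifted copy of one function. Such shifts arise, for instance, when hyper-parameters are tuned on a logarithmic scale and each site has its own scale factors. Here the best arm of one client can be useless to another. For shifts of fixed size, the bound for `PF-PNE` is in general no better than the single-client rate. To our knowledge, the regret of this model has not been determined.

Shifted copies of a signal are classical in statistics, as shifted curves (Bigot and Gadat, 2010) and multi-reference alignment (Bandeira et al., 2017). Those works estimate the signal from passive data. Tran and Tran-Thanh (2022) study a single bandit with a known symmetry. In our problem, alignment requires pulling arms and is paid for in regret. Table 1 compares the bounds.

**Table 1.** Regret per client for shifted objectives, up to logarithmic factors. The bound for `Fed-PNE` concerns the average objective, whose dimension is $\bar d$.

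| Algorithm | Regret per client | Personalized |
|---|---|---|
| `HOO` (Bubeck et al., 2011) | $T^{\frac{d+1}{d+2}}$ | yes |
| `Fed-PNE` (Li et al., 2022) | $M^{-\frac1{\bar d+2}}T^{\frac{\bar d+1}{\bar d+2}}$ | no |
| `PF-PNE` (Li, Song and Honorio, 2023, Theorem 3.1) | $M^{-\frac1{\bar d+2}}T^{\frac{\bar d+1}{\bar d+2}}+T^{\frac{d+1}{d+2}}$ | yes |
| `PF-AE` and matching lower bound (this work) | $M^{-\frac1{d+2}}T^{\frac{d+1}{d+2}}+T^{\frac{\kappa+1}{\kappa+2}}$ | yes |

Our contributions are the following.

- **The minimax rate.** We prove matching bounds for all $M$, $T$, $d$, $D$ and all Hölder exponents $\alpha\le1$. Up to $T^{(d-\kappa)/(\kappa+2)}$ clients, unknown shifts cost only logarithmic factors. Beyond that number, neither more clients nor knowledge of the common function improves the rate.
- **Elimination of shifts as well as arms.** `PF-AE` keeps a set of translations that it cannot yet tell from zero. It shrinks this set whenever it can do so cheaply, and divides the search among clients despite the remaining ambiguity.
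- **A geometric bound on the ambiguity.** If no cheap test shrinks the set, then its iterated sums stay mostly inside the near-optimal region. Comparing their growth with the size of that region gives $\kappa$.

## 2 Preliminaries

Distances and balls refer to the sup norm $\|\cdot\|$ unless called Euclidean. For sets, $A+B=\{a+b:a\in A,b\in B\}$. We write $nU$ for the $n$-fold sum $U+\dots+U$, with $0U=\{0\}$. Constants in $O(\cdot)$ depend only on $D$ and the constants in Section 2.3. The notation $\widetilde O(\cdot)$ also hides a power of $\log(2MT)$, whose exponent depends on $D$ and $\alpha$.

### 2.1 Problem Setting

The arm space is $\mathcal X=[0,1]^D$. There are an unknown *template* $f:\mathbb R^D\to[0,1]$ and unknown shifts $s_1,\dots,s_M\in\mathbb R^D$. The local objective of client $m$ is
$$f_m(x)=f(x-s_m).$$
In round $t\le T$, client $m$ pulls $x_{m,t}\in\mathcal X$ and observes a reward in $[0,1]$. Given the past and the chosen arms, the rewards are independent with means $f_m(x_{m,t})$. Between rounds, clients may exchange messages with a server.

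### 2.2 Performance Measure

Let $f^*=\sup f$. Under the assumptions below, $f^*$ is the maximum of every $f_m$ on $\mathcal X$. The individual and total regrets are
$$R_m(T)=\sum_{t=1}^T\big(f^*-f_m(x_{m,t})\big),\qquad R(T)=\sum_{m=1}^MR_m(T).$$

### 2.3 Assumptions

**Assumption 1 (Smoothness).** For some $L\ge1$ and $\alpha\in(0,1]$, we have $|f(x)-f(y)|\le L\|x-y\|^\alpha$ for all $x,y$.

**Assumption 2 (Interior Optima).** For some $\beta\in(0,1]$, we have $f_m(x)\le f^*-\beta$ for all $m$ and all $x\notin\mathcal X$.

**Assumption 3 (Near-optimality Dimension).** For some $d\in[0,D/\alpha]$ and $C_0$, and for all $m$ and $\epsilon\in(0,1]$, the set $\{x\in\mathcal X:f^*-f_m(x)\le\epsilon\}$ is covered by $C_0\epsilon^{-d}$ balls of radius $\epsilon^{1/\alpha}$.

**Remark 2.1.** Assumption 3 always holds with $d=D/\alpha$. Assumption 2 says that the search box contains each client's good region, and Remark 3.2 shows that it cannot be dropped. The template may have many maximizers, flat regions, or fractal near-optimal sets. The shifts need not be small or random.

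### 2.4 Discretization

Client 1 is called the *leader*, and we use its coordinates. Replacing $f$ by $f_1$, we may take $s_1=0$. Assumption 2 then gives $\|s_m\|\le1$.

Let $\eta$ be the largest reciprocal of an integer with $L\eta^\alpha\le\beta/(8MT^2)$, and let $\mathbb G=\eta\mathbb Z^D$. Let $k\ge3$ be the smallest integer with $2^k>(9k^2/\eta)^D$, so that $k=O(\log 2MT)$. Put $\ell=16k$ and $\Lambda=17k^3$. Phase $j\ge0$ uses
$$\epsilon_j=\frac{2^{-j}\beta}{2\Lambda},\qquad \rho_j=(\epsilon_j/L)^{1/\alpha},\qquad Q_j=\mathbb G\cap[-\rho_j,\rho_j]^D.$$
We omit $j$ within a phase. The size of a finite set $Y\subset\mathbb G$ at the current resolution is
$$N(Y)=|Y+Q|/|Q|.$$
A *net* of $Y$ is a maximal subset with pairwise distances greater than $\rho$.

## 3 Algorithm and Analysis

**Challenges.** A natural plan is to estimate the shifts first and then run `Fed-PNE`. For Lipschitz objectives, a search at accuracy $\epsilon$ needs shifts accurate to $\epsilon$. Estimating them from uniform samples costs regret of about $\epsilon^{-2}$, which suggests the rate $T^{2/3}$. That rate is suboptimal in every dimension, and for $d\le1$ it is no better than working alone.

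To do better, the clients must cooperate while their shifts are still ambiguous. They must also exploit slopes of $f$ that are too small to detect at any single arm. The set of plausible shifts need not be convex, because the template can be nearly periodic.

### 3.1 The `PF-AE` Algorithm

The inputs are $M,T,D,L,\alpha,\beta$. Each reward is replaced by a Bernoulli variable whose success probability is that reward.

**State.** Client $m$ keeps a set $V_m$ of candidate shifts, a representative $v_m\in V_m$ known to the server, and an *incumbent* arm that it pulls when idle. All clients know a symmetric *ambiguity set* $U$, intended to contain every $V_m-s_m$. Initially
$$V_1=\{0\},\qquad V_m=\mathbb G\cap[-1,1]^D\ \ (m>1),\qquad U=U_0:=\mathbb G\cap[-2,2]^D.$$
The server keeps an estimate $\hat f$ of $f^*$ and a list $\mathcal S$ of surviving client–arm pairs. In phase $j\ge1$, the active region is
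$$F=\{p-v_m:(m,p)\in\mathcal S\}+Q_{j-1}.$$
It is recomputed whenever the representatives change.

**Probes.** A probe of $x$ with *floor* $\theta$ and *accuracy* $\tau$ lasts $n=\lceil\ell/\tau^2\rceil$ rounds. The client pulls $x$ repeatedly. If the empirical mean after $t$ pulls satisfies $\hat\mu_t<\theta-\sqrt{\ell/t}$, the client outputs $\theta$ and idles for the remaining rounds. Otherwise it outputs $\max\{\hat\mu_n,\theta\}$. If $x\notin\mathcal X$, it idles throughout and outputs $\theta$.

**Statistics.** Shifts are tested with two kinds of function $H$. In both cases, the procedure that estimates $H$ for the leader estimates $H(\cdot-s_m)$ for client $m$.

- The *pointwise statistic* is $H=\max\{f,\hat f-2\Lambda\epsilon\}$. To estimate it on a set $Y$ with accuracy $2\epsilon$, probe a net of $Y$ with floor $\hat f-2\Lambda\epsilon$ and accuracy $\epsilon$. Give each point the output of a nearest net point.
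- The *averaged statistic* has a width $a\in\{\Lambda\epsilon,\beta/4\}$. A *bit* at $y$ records whether a probe of $y$ with floor $\hat f-2a$ and accuracy $a/4$ outputs more than its floor. Let $\phi_a(y)$ be the mean of the leader's bit. For the set $B$ chosen in Algorithm 2, let $h_a(y)$ be the average of $\phi_a$ over $y+B$. To estimate $h_a$ on $Y$ with accuracy $\tau$, take bits at $\lceil4\ell/\tau^2\rceil$ independent uniform points $\xi\in Y+B$. For each $y\in Y$, average the values $\frac{|Y+B|}{|B|}\cdot\mathrm{bit}\cdot\mathbf 1\{\xi\in y+B\}$.

> **Algorithm 1: `Compare`$(H,A,\tau)$**, for a finite set $A$ of anchors
>
> 1. Put $Y=A+kU$. The leader computes an estimate $\hat H$ of $H$ on $Y+U$ with accuracy $\tau$.
> 2. Put $U^+=\{u\in U:|\hat H(y+u)-\hat H(y)|\le6\tau\ \text{for all } y\in Y\}$ and $U'=U^+\cup(-U^+)$.
> 3. If $U\subseteq kU'$, return without changing anything.
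> 4. Otherwise declare a **cut**, and broadcast the test and $\hat H$. Each client $m>1$ computes an estimate $\hat H_m$ of $H(\cdot-s_m)$ on $Y+V_m$ with accuracy $\tau$. It keeps those $v\in V_m$ with $|\hat H_m(y+v)-\hat H(y)|\le2\tau$ for all $y\in Y$, and reports a new $v_m$. Set $U\leftarrow U'$.

A *path test* of width $a$ takes points $y_0,\dots,y_n$ with $y_{i+1}-y_i\in U$, and uses the accuracy $\tau=1/(100kn)$. The leader estimates $h_a$ at both ends. It then repeatedly estimates $h_a$ at the middle index of the current segment and keeps the half with the larger estimated drop per step. When one step $(y_i,y_{i+1})$ remains, it calls `Compare`$(h_a,\{y_i\},\tau)$.

> **Algorithm 2: `Align`**, run by the leader and restarted from step 1 after every cut
>
> 1. Put $K=N((k+1)U)$ and fix $x\in F$. Choose $B=JU$ with $J<k^2$, and $W=J'U+Q$ with $J'<k$, such that
> $$|B+(k+1)U|\le2|B|,\qquad |W+U|\le2|W|.\tag{1}$$
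> 2. *Pointwise test.* Draw $\ell$ independent uniform points from $F+U+W$, and $\ell$ from $x+B$. Write each as $y+u_1+\dots+u_t+q$ with $y\in F$, $u_i\in U$, $q\in Q$ and $t<k^2$. Let $A$ consist of all partial sums $y+u_1+\dots+u_i$, $0\le i\le t$. Call `Compare` with the pointwise statistic, anchors $A$ and accuracy $2\epsilon$.
> 3. For $i=1,\dots,D$, choose $w_i\in U$ with maximal Euclidean distance $\lambda_i$ from $\mathrm{span}(w_1,\dots,w_{i-1})$. Let $r$ be the number of indices with $\lambda_i>\rho$.
> 4. *Boundary test.* Run a path test of width $\beta/4$ along $x,x+w_1,\dots,x+\lceil\sqrt{K/\epsilon}\,\rceil w_1$. In this step, a client idles for $\lceil1/\epsilon\rceil$ extra rounds after each probe.
> 5. *Volume test.* Draw $\ell$ independent uniform points from
> $$Z=\Big\{x+2(k^2+D)\sum_{i\le r}n_iw_i:\ n_i\in\{0,\dots,\lceil\sqrt K\,\rceil-1\}\Big\}.$$
> For each, run a path test of width $\Lambda\epsilon$ from $x$ to that point, using $2D(k^2+D)\lceil\sqrt K\,\rceil$ steps from $\{0,w_1,\dots,w_r\}$.

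> **Algorithm 3: `PF-AE`**
>
> In phase 0, each client probes a net of $\mathcal X\cap\mathbb G$ with floor $-\infty$ and accuracy $\epsilon_0$, and takes its best point as incumbent. The server then performs step 3.
>
> Phases $j=1,2,\dots$ run as follows until time $T$. The probes in steps 2 and 4 have accuracy $\epsilon$ and floor $\hat f-2\Lambda\epsilon$, with $\hat f$ taken from the start of the phase.
>
> 1. Run `Align`.
> 2. Cover $F+U$ greedily by translates of the final set $W$, and divide these tiles evenly among the clients. For each of its tiles $z+W$, client $m$ probes a net of $z+W+V_m$.
> 3. Set $\hat f$ to the largest output, attained by a pair $(m^\circ,p^\circ)$. Let $\mathcal S$ consist of the pairs with output at least $\hat f-3\epsilon$.
> 4. Each client $m$ probes a net of $p^\circ-v_{m^\circ}+U+V_m$ and takes its best point as incumbent.

If a step is undefined, for example because some $V_m$ is empty, the clients play arbitrarily from then on. We show that this is unlikely.

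### 3.2 Theoretical Analysis

**Definition 1 (Alignment Dimension).**
$$\kappa=\max_{r\in\{1,\dots,D\}}\frac{\min\{2d,\ r(2/\alpha-1)\}}{r+2}.$$
In particular, $\kappa\le2d/3$ and $\kappa<2/\alpha-1$.

**Theorem 3.1.** *Under Assumptions 1–3, `PF-AE` satisfies, for every client $m$,*
$$\mathbb E[R_m(T)]=\widetilde O\Big(M^{-\frac1{d+2}}T^{\frac{d+1}{d+2}}+T^{\frac{\kappa+1}{\kappa+2}}\Big).$$
*Each client exchanges $O(\log2MT)$ messages with the server.*

**Remark 3.1.** The first term is the cost of searching the template, divided among the clients. The second is the cost of searching the $K$ cells of the ambiguity set, which each client pays itself. Suppose this set extends beyond one cell in $r$ directions. If the boundary test makes no cut, then $K^{1+r/2}=\widetilde O(\epsilon^{-r(1/\alpha-1/2)})$. If the volume test makes no cut, then $K^{1+r/2}=\widetilde O(\epsilon^{-d})$. The worst value of $r$ gives $\kappa$.

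Because $r$ is an integer, $\kappa$ has plateaus as a function of $d$. For $\alpha=1$ and $D\ge2$, it equals $2d/3$ on $[0,\frac12]$, $1/3$ on $[\frac12,\frac23]$, and $d/2$ on $[\frac23,1]$. The next theorem shows that this shape is exact.

**Theorem 3.2.** *Fix $D$, $\alpha\in(0,1]$ and $d\in[0,D/\alpha]$. There are $c_0,C_0>0$ such that, for all $M$, $T$ and every algorithm with unlimited communication, each of the following holds on some instance satisfying Assumptions 1–3 with $L=1$, $\beta=1/48$ and this $C_0$.*

1. *$\mathbb E[R(T)]/M\ge c_0M^{-\frac1{d+2}}T^{\frac{d+1}{d+2}}$, even if the algorithm is given the shifts.*
2. *$\mathbb E[R(T)]/M\ge c_0T^{\frac{\kappa+1}{\kappa+2}}$, even if the algorithm is given the template.*

Comparing the two terms gives the following.

**Corollary 3.1.** *Let $\beta\le1/48$, let $C_0$ be large enough, and put $M^*=T^{(d-\kappa)/(\kappa+2)}$. Up to logarithmic factors, the minimax regret per client equals that of $M$ identical clients when $M\le M^*$, and equals $T^{(\kappa+1)/(\kappa+2)}$ when $M\ge M^*$. For general Lipschitz templates ($\alpha=1$, $d=D$), the latter rate is*
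$$T^{\frac{2D+2}{3D+4}}.$$

For $D=1,2,10$, collaboration thus lowers the exponent from $\frac23,\frac34,\frac{11}{12}$ to $\frac47,\frac35,\frac{11}{17}$.

**Remark 3.2.** Without Assumption 2, collaboration can be useless. For $d=D/\alpha$, the minimax regret per client is then $\Omega(T^{(d+1)/(d+2)})$ for every $M$. This is proved at the end of Appendix B.

**Remark 3.3 (Communication Cost).** There are $O(M\log2MT)$ messages in total. They carry estimates and descriptions of sets. We do not optimize their length.

## 4 Discussions and Conclusions

Clients can share most of the cost of nonparametric exploration without sharing any good arm. When their objectives agree up to translation, the cost that cannot be shared is given by the alignment dimension, which stays bounded as $D$ grows.

The results are theoretical. The logarithmic factors are large, and the running time is polynomial in $MT$ only for fixed $D$ and $\alpha$. The algorithm also needs $L$, $\alpha$ and $\beta$. We leave open the rates for approximate translates and for larger groups of transformations.

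## Appendix A: Notations and Useful Lemmas

Several ingredients are classical, and we prove the forms that we use. Dividing phased elimination among clients follows Li et al. (2022). The sets in (1) are Følner sets (Følner, 1955). Dissociated sets, covering by translates, and the principle that sumsets grow according to an integer rank come from additive combinatorics (Tao and Vu, 2006; Tao, 2017). The lower bounds extend the needle arguments of Auer et al. (2002) and Kleinberg (2004).

### A.1 Notations

**Rounding.** Put $\xi_0=L\eta^\alpha\le\beta/(8MT^2)$. Round each $s_m$ to $\mathbb G$, and replace $f^*$ by $\max_{\mathbb G}f$. Every mean, and $f^*$, changes by at most $\xi_0$. The two runs can be coupled to agree with probability at least $1-MT\xi_0$. Hence $\mathbb E[R_m(T)]$ changes by at most $MT^2\xi_0+2T\xi_0\le1$.

For the upper bound we work with the rounded instance. Let $x^*\in\mathbb G$ be a maximizer and let $g=f^*-f$ be the gap on $\mathbb G$. Assumption 2 gives
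$$g(y-s_m)\ge3\beta/4\qquad\text{for all } m \text{ and } y\in\mathbb G\setminus\mathcal X.\tag{2}$$

**Phases.** Phase 0 lasts $\widetilde O(1)$ rounds, so we may assume that it is completed. If phase $j\ge1$ starts, a probe of accuracy $2\epsilon_j$ has been completed. Hence
$$\epsilon_j\ge1/(2\sqrt T)\ge\xi_0,\qquad\text{and by definition}\qquad\Lambda\epsilon_j\le\beta/4.\tag{3}$$
In such a phase we write $E=\{y\in\mathbb G:g(y)<3\Lambda\epsilon\}$.

**Virtual probes.** In the analysis, a probe at $y\notin\mathcal X$ computes its output from simulated Bernoulli$(f_m(y))$ rewards while the client idles. The function $\phi_a$ refers to this virtual process. The law of a probe then depends only on its parameters and on $f_m(y)$, so a bit of client $m$ at $y$ has mean exactly $\phi_a(y-s_m)$. Appendix B.1 shows that the virtual and real runs coincide with high probability.

**Failures.** We call each of the following a failure.

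- A probe of an arm with mean $\mu$ has $|\hat\mu_t-\mu|>\sqrt{\ell/t}$ for some $t$.
- An estimate of an averaged statistic misses its accuracy at some point.
- More than $1/8$ of a set sampled in step 2 or 5 of `Align` is bad, but none of its $\ell$ samples is. In step 2, a point $z$ is *bad* if $g(z)>\Lambda\epsilon$. In step 5, it is bad if at most half of $z+B$ lies in $E$.

**Invariants.** We will show that, until the first failure:

- **(I1)** $s_m\in V_m$ and $V_m-s_m\subseteq U$ for every $m$.
- **(I2)** At the start of each phase $j\ge1$, $|\hat f-f^*|\le4\epsilon$, and every incumbent has gap at most $12\epsilon$ for its client.
- **(I3)** During steps 1 and 2 of that phase, $x^*\in F+U$ and $F\subseteq\{g\le14\epsilon\}+U$.

### A.2 Supporting Lemmas

**Lemma A.1 (Sizes).** *Let $Y\subset\mathbb G$ be finite.*

1. *$Y$ is covered by at most $N(Y)$ balls of radius $2\rho$, and every net of $Y$ has $O(N(Y))$ points.*
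2. *If $Y$ is covered by $n$ balls of radius $\lambda\rho$ with $\lambda\ge1$, then $N(Y)=O(n\lambda^D)$.*
3. *$N(E)=\widetilde O(\epsilon^{-d})$.*
4. *Sets $B$ and $W$ satisfying (1) exist.*

**Proof.** For part 1, take a maximal subset of $Y$ with pairwise distances above $2\rho$. The translates of $Q$ by its points are disjoint subsets of $Y+Q$, so it has at most $N(Y)$ points. The balls of radius $2\rho$ around them cover $Y$, and each contains at most $4^D$ points of a net.

Part 2 holds because a ball of radius $(\lambda+1)\rho$ contains $O(\lambda^D|Q|)$ grid points.

For part 3, (2) and (3) show that $E\subseteq\mathcal X$, and that the gap on $E$ before rounding is at most $4\Lambda\epsilon\le1$. Apply Assumption 3 and part 2.

For part 4, note that $|2k^2U_0|<2^k$. If $J=0,k+1,\dots,(k-1)(k+1)$ all violated (1), then $|k(k+1)U|>2^k$, which is impossible. If $J'=0,\dots,k-1$ all violated (1), then $|kU+Q|>2^k$, which is impossible because $Q\subseteq U_0$. ∎

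**Lemma A.2 (Probes).** *Suppose a probe of an arm with mean $\mu$ does not fail. Its output is within $\tau$ of $\max\{\mu,\theta\}$, and equals $\theta$ if $\mu\le\theta-\tau$. If $G:=f^*-\theta\ge\tau$, the pulls of the probed arm have total regret at most $9Gn$.*

**Proof.** An early stop implies $\mu<\theta$. Without an early stop, $|\hat\mu_n-\mu|\le\tau$. This proves the claims about the output.

Let $\Delta=f^*-\mu$. If $\Delta\le2G$, the regret is at most $2Gn$. Otherwise $\theta-\mu>\Delta/2$, so the probe makes at most $\lceil16\ell/\Delta^2\rceil$ pulls. Its regret is then at most $17\ell/\Delta\le9\ell/G\le9Gn$. ∎

**Lemma A.3 (Cuts).** *There are fewer than $k$ cuts in the whole run. Suppose further that (I1) holds and that the estimates in `Compare`$(H,A,\tau)$ are within $\tau$. Then a cut preserves (I1), and if there is no cut,*
$$|H(y+u)-H(y)|\le8k\tau\qquad\text{for all } y\in A,\ u\in U.\tag{4}$$

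**Proof.** Suppose $k$ cuts produce $U_0\supseteq U_1\supseteq\dots\supseteq U_k$. These sets are symmetric and contain $0$. Choose $u_i\in U_{i-1}\setminus kU_i$. If two different subsets of the indices gave the same sum of the $u_i$, the smallest index $i$ at which they differ would satisfy $u_i\in kU_i$. So all $2^k$ subset sums are distinct. This contradicts $|kU_0|<2^k$.

In a cut, $s_m$ passes the client's test. If $v$ passes, then $u=v-s_m\in U$ satisfies $|H(y+u)-H(y)|\le4\tau$ for all $y\in Y$. Hence $u\in U^+$, and (I1) is preserved.

By the definition of $U^+$, the values of $H$ at two points of $Y$ whose difference lies in $U'$ differ by at most $8\tau$. If there is no cut, each $u\in U$ is a sum of $k$ elements of $U'$. Starting from $y\in A$, all partial sums stay in $Y=A+kU$. This gives (4). ∎

The next lemma is the main step.

**Lemma A.4 (Remaining Ambiguity).** *Suppose (I1)–(I3) hold and a pass of `Align` ends with no cut and no failure. Then*
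$$K=\widetilde O(\epsilon^{-\kappa})\qquad\text{and}\qquad|F+U+W|=\widetilde O(|Q|\,\epsilon^{-d}).$$

**Proof.** *Step 1: the pointwise test.* By Lemma A.2 and Assumption 1, the pointwise estimates are within $2\epsilon$. Consider a sampled point $z=y+u_1+\dots+u_t+q$. By (I3), the anchor $y$ is one $U$-step from a point with gap at most $14\epsilon$. Applying (4) to these $t+1\le k^2$ steps, and Assumption 1 to $q$, gives
$$H(z)\ge f^*-15\epsilon-16k^3\epsilon\ge f^*-\Lambda\epsilon.$$
This exceeds the floor, so $g(z)\le\Lambda\epsilon$. Thus no sample is bad, and at least $7/8$ of each of $F+U+W$ and $x+B$ has gap at most $\Lambda\epsilon$. In particular,
$$|F+U+W|\le\tfrac87|E|\le\tfrac87|Q|N(E).$$
Lemma A.1(3) now gives the second claim.

*Step 2: path tests.* The number of pulls in a probe is at most $5\ell T$ by (3). By Hoeffding's inequality, a probe fails with probability at most $10\ell Te^{-2\ell}\le2^{-k}<0.01$. For either width, $|\hat f-f^*|\le a/4$. Lemma A.2 therefore gives
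$$\phi_a\ge0.99\ \text{ on }\{g\le a\},\qquad\phi_a\le0.01\ \text{ on }\{g\ge3a\}.$$
Since $a\ge\Lambda\epsilon$, Step 1 gives $h_a(x)\ge0.86$.

Consider a path test from $x$ to $z$ with $n$ steps. Bisection never decreases the estimated drop per step. By (4), the final step has estimated drop at most $(8k+2)\tau$. Hence
$$h_a(x)-h_a(z)\le2\tau+n(8k+2)\tau\le12kn\tau=0.12.$$
So $h_a(z)\ge0.74$, and
$$\text{more than half of } z+B \text{ has gap below } 3a.\tag{5}$$

*Step 3: the boundary test.* Here $3a=3\beta/4$. By (2) and (5), more than half of $z+B$ lies in $\mathcal X$, where $z$ is the endpoint of the path. Since $B=-B$, some $b\in B$ has both $z+b$ and $z-b$ in $\mathcal X$. Convexity gives $z\in\mathcal X$. The same argument with Step 1 gives $x\in\mathcal X$. Therefore $\lambda_1\le\sqrt{D\epsilon/K}$.

Let $e_1,\dots,e_D$ be the orthonormal basis obtained from $w_1,\dots,w_D$ by Gram–Schmidt, completed arbitrarily if needed. The greedy choice gives $\lambda_1\ge\dots\ge\lambda_D$ and
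$$|\langle u,e_i\rangle|\le\lambda_i\qquad\text{for all } u\in U.\tag{6}$$
Thus $(k+1)U$ lies in a box with half-sides $(k+1)\lambda_i$, and $\lambda_i\le\rho$ for $i>r$. Lemma A.1(2) gives $K=\widetilde O((\lambda_1/\rho)^r)$. Substituting the bound on $\lambda_1$,
$$K^{1+r/2}=\widetilde O\big(\epsilon^{-r(1/\alpha-1/2)}\big).\tag{7}$$

*Step 4: the volume test.* We first show that the sets $z+B+Q$, $z\in Z$, are disjoint. Take two different coefficient vectors, giving points $z$ and $z'$. If $i\le r$ is the largest index where they differ, then
$$|\langle z-z',e_i\rangle|\ge2(k^2+D)\lambda_i.$$
By (6), every $b\in B+Q$ satisfies $|\langle b,e_i\rangle|\le J\lambda_i+\sqrt D\rho<(k^2+D)\lambda_i$. This proves disjointness, and also $|Z|\ge K^{r/2}$.

Next we show that any $Y\subseteq z+B$ with $|Y|\ge|B|/2$ has $N(Y)=\Omega(K)$. Let $P\subseteq(k+1)U$ be maximal with pairwise distances above $4\rho$. By Lemma A.1(2), $K=O(|P|)$. For a ball $C$ of radius $2\rho$, the translates of $(z+B)\cap C$ by the points of $P$ are disjoint subsets of $z+B+(k+1)U$. By (1), $C$ therefore contains at most $2|B|/|P|$ points of $z+B$. Lemma A.1(1) gives $N(Y)\ge|P|/4$.

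By (5), no sample from $Z$ is bad. So for at least $7/8$ of the points $z\in Z$, the set $E\cap(z+B)$ has more than $|B|/2$ elements. The two preceding paragraphs give
$$N(E)\ge\sum_{z\in Z}N\big(E\cap(z+B)\big)=\Omega(K^{1+r/2}).$$
By Lemma A.1(3),
$$K^{1+r/2}=\widetilde O(\epsilon^{-d}).\tag{8}$$
If $r=0$, then (7) gives $K=\widetilde O(1)$. Otherwise (7), (8) and Definition 1 give $K=\widetilde O(\epsilon^{-\kappa})$. ∎

**Lemma A.5 (Shared Search).** *Until the first failure, (I1)–(I3) hold. Moreover, each client makes $\widetilde O(\epsilon^{-\kappa}+\epsilon^{-d}/M)$ probes in steps 2 and 4 of a phase of Algorithm 3.*

**Proof.** (I1) holds initially and is preserved by Lemma A.3. For (I2) and (I3), we use induction on the phase.

Some tile contains $x^*$, by (I3). Its owner $m$ has $s_m\in V_m$, so it probes a point $p$ with $x^*\in p-s_m+Q$. In phase 0, such a point exists because all of $\mathcal X$ is covered. The output at $p$ is at least $f^*-2\epsilon$, and no output exceeds $f^*+\epsilon$. So the new $\hat f$ is within $2\epsilon$ of $f^*$, and $(m,p)$ survives.

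The floor is below $f^*-6\epsilon$. Hence every survivor has gap at most $6\epsilon$, and the top pair has gap at most $3\epsilon$. In step 4, the set searched by client $m$ contains $p^\circ-s_{m^\circ}+s_m$. Its net therefore has a point with gap at most $4\epsilon$, and the new incumbent has gap at most $6\epsilon$. The incumbents of phase 0 have gap at most $3\epsilon_0$. Since $\epsilon$ halves, (I2) holds in the next phase.

For every survivor $(m,p)$, the set $p-s_m+Q$ has gap at most $7\epsilon$, and one of these sets contains $x^*$. By (I1), $\pm(v_m-s_m)\in U$ at all times. This gives (I3) in the next phase, before and after each cut.

It remains to count probes. Each point of $F+U$ lies in exactly $|W|$ of the translates $z+W$ with $z\in F+U+W$. Each greedy step thus covers at least a fraction $|W|/|F+U+W|$ of the remaining points. By Lemma A.4, the number of tiles is at most
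$$(1+\ln|F+U|)\frac{|F+U+W|}{|W|}=\widetilde O\Big(\epsilon^{-d}\frac{|Q|}{|W|}\Big).$$
By (I1), Lemma A.1 and (1), the number of probes per tile is
$$O(N(W+U))=O\big(N((J'+1)U)\big)=O(|W|/|Q|).$$
Also $|W|/|Q|=N(J'U)\le K$. An even division therefore gives each client $\widetilde O(\epsilon^{-d}/M+K)$ probes in step 2. Step 4 needs $O(N(2U))=O(K)$ probes. Lemma A.4 bounds $K$. ∎

## Appendix B: Main Proofs

### B.1 Proof of Theorem 3.1

**Probability of failure.** We bound each failure given that none has occurred earlier.

- A probe fails with probability at most $2^{-k}$, as in Lemma A.4.
- By (I1), an averaged statistic is only estimated on sets $Y$ contained in a translate of $(k+1)U$. So $|Y|\le2^k$ and $|Y+B|\le2|B|$. Each estimate is an average of independent unbiased terms in $[0,2]$. Hoeffding's inequality bounds the failure probability by $2^{k+1}e^{-2\ell}\le2^{-k}$.
- A batch of $\ell$ samples fails with probability at most $(7/8)^\ell\le2^{-k}$.

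There are at most $5MT$ such events, and $2^k>600MT^2$. So with probability at least $1-1/T$ there is no failure. The complement contributes at most 1 to $\mathbb E[R_m(T)]$. Assume from now on that there is no failure.

Every probe after phase 0 has floor $\theta=\hat f-2a$ and accuracy at most $a/4$, for some $a\le\beta/4$ with $|\hat f-f^*|\le a/4$. By (2), a point outside $\mathcal X$ has mean at most $f^*-3a\le\theta-3a/4$. Its virtual probe outputs $\theta$ by Lemma A.2. Hence the virtual and real runs coincide.

**Length of a phase.** The tests in one pass of `Align` have the following costs for the leader. By (I1), the same bounds hold for the other clients during a cut.

| Test | Probes | Rounds per probe |
|---|---|---|
| Pointwise | $\widetilde O(K)$ | $\widetilde O(\epsilon^{-2})$ |
| Boundary | $\widetilde O(K/\epsilon)$ | $\widetilde O(\epsilon^{-1})$, including the extra idle rounds |
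| Volume | $\widetilde O(K)$ | $\widetilde O(\epsilon^{-2})$ |

A pass thus lasts $\widetilde O(K\epsilon^{-2})$ rounds. A phase has at most $k$ passes by Lemma A.3, and $K$ does not increase between them.

In phase 1, $K=O((k/\rho_1)^D)=\widetilde O(1)$. From one phase to the next, $\rho$ shrinks by a constant factor, so $K$ grows by at most a constant factor by Lemma A.1. Lemma A.4, applied to the previous phase, then gives $K=\widetilde O(\epsilon^{-\kappa})$ in every pass. With Lemma A.5, the number of rounds in phase $j$ satisfies
$$T_j=\widetilde O\big(\epsilon_j^{-\kappa-2}+\epsilon_j^{-d-2}/M\big).\tag{9}$$

**Regret.** An idle round costs at most $12\epsilon$. A probe in the boundary test costs $\widetilde O(1)$, and with its idle rounds it lasts at least $1/\epsilon$ rounds. Every other probe after phase 0 has $\tau\le f^*-\theta\le3\Lambda\epsilon$, so by Lemma A.2 it costs $\widetilde O(\epsilon)$ times its length. A probe interrupted at time $T$ costs $\widetilde O(1/\epsilon)$, which is $\widetilde O(\sqrt T)$ by (3). Hence
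$$R_m(T)=\widetilde O\Big(\sqrt T+\sum_{j\ge1}\epsilon_jT_j\Big).$$

Put $\bar\epsilon=T^{-1/(\kappa+2)}+(MT)^{-1/(d+2)}$. Phases with $\epsilon_j\le\bar\epsilon$ contribute at most $T\bar\epsilon$ to the sum. By (9), the others contribute
$$\widetilde O\big(\bar\epsilon^{-\kappa-1}+\bar\epsilon^{-d-1}/M\big)=\widetilde O(T\bar\epsilon).$$
Since $\sqrt T\le T\bar\epsilon$, the regret bound follows.

**Communication.** A client needs $O(1)$ messages per cut and per phase. There are fewer than $k$ cuts, and $O(\log2T)$ phases by (3). ∎

### B.2 Proof of Theorem 3.2

Notation in this subsection is local, and all rewards are Bernoulli. The following lemma allows arms away from the optimum to be informative, provided they are costly.

**Lemma B.1.** *Let $\mu_0,\dots,\mu_I:\mathcal X\to[\frac14,\frac34]$ and $g_i=\sup\mu_i-\mu_i$. Let $C_1,\dots,C_I$ be disjoint sets, and let $\omega:\mathcal X\to[0,\infty)$. Suppose that, for every $i\ge1$,*
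$$g_i\ge\epsilon\ \text{ outside }C_i,\qquad g_i\ge\epsilon\Big(\frac\omega4-1\Big),\qquad(\mu_i-\mu_0)^2\le2\epsilon^2\mathbf 1_{C_i}+\frac{\omega}{512n}.$$
*If $I\ge\max\{4,128n\epsilon^2\}$, then every single-agent policy with $n$ pulls has expected regret at least $n\epsilon/5$, on average over $i\in\{1,\dots,I\}$.*

**Proof.** Censor the transcript when the policy selects an arm that brings the cumulative value of $\omega$ above $8n$, before that reward is revealed. Let $P_i$ be the law of the censored transcript under $\mu_i$. Let $G_i$ be the event that there is no censoring and more than $n/2$ pulls lie in $C_i$. These events are disjoint.

Under $\mu_i$, censoring implies regret at least $\epsilon(2n-n)$. So the regret is at least $n\epsilon/2$ outside $G_i$.

For means in $[\frac14,\frac34]$, the Bernoulli divergence is at most $\frac{16}3$ times the squared difference. The chain rule gives
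$$\frac1I\sum_i\mathrm{KL}(P_0\|P_i)\le\frac{16}3\Big(\frac{2n\epsilon^2}I+\frac1{64}\Big)\le\frac16.$$
By Pinsker's and Jensen's inequalities, $\frac1I\sum_iP_i(G_i)\le\frac14+\sqrt{1/12}<\frac35$. The claim follows. ∎

Let $o$ be the center of $\mathcal X$. Both constructions use a level $\gamma\le1$ and the height $\epsilon=c\gamma$, where $c\le1/48$ is a small constant depending only on $D$ and $\alpha$. They use the bump
$$\psi(x)=\big(\epsilon-\tfrac12\|x\|^\alpha\big)_+,$$
which has Hölder constant $1/2$ and radius $\rho=(2\epsilon)^{1/\alpha}$. The sets $C_i$ are the open balls of radius $\rho$ around the bump centers.

**Part 1: the shared search.** Take all shifts equal to zero. Put $n=MT$, $\gamma=n^{-1/(d+2)}$ and $\sigma=\gamma^{1/\alpha-d/D}/8$. Define
$$\mu_0(x)=\tfrac12-\tfrac14\min\big\{\tfrac14,(\|x-o\|-\sigma)_+\big\}^\alpha,\qquad\mu_i=\mu_0+\psi(\cdot-x_i),$$
where $x_1,\dots,x_I$ are the points of $o+2\rho\mathbb Z^D$ within distance $\sigma$ of $o$.

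Each $\mu_i$ satisfies Assumptions 1 and 2. For Assumption 3, consider the set where the gap is at most $u$.

- If $u<\epsilon$, it lies in a ball of radius $(2u)^{1/\alpha}$.
- If $\epsilon\le u<1/16$, it lies in a ball of radius $\sigma+(4u)^{1/\alpha}=O(u^{1/\alpha-d/D})$. This ball is covered by $O(u^{-d})$ balls of radius $u^{1/\alpha}$.
- If $u\ge1/16$, then $O(1)$ such balls cover $\mathcal X$.

Since $\gamma^{-d}=n\gamma^2\ge1$, we have
$$I\ge(\sigma/2\rho)^D=\big(16(2c)^{1/\alpha}\big)^{-D}\,n\gamma^2.$$
For small $c$, Lemma B.1 applies with $\omega=0$. A single agent with $MT$ pulls can simulate the federation. So some $i$ gives $\mathbb E[R(T)]\ge MT\epsilon/5$, which is the first bound.

**Part 2: the alignment.** Let $r$ attain the maximum in Definition 1. Put $d_r=\min\{d,r(1/\alpha-1/2)\}$, so that $\kappa=2d_r/(r+2)$. Choose $p\in[\alpha,2]$ with $r(1/\alpha-1/p)=d_r$. Put $\gamma=T^{-1/(\kappa+2)}$ and $\lambda=4\cdot2^{1/\alpha}$, and note that $T\gamma^2=\gamma^{-\kappa}\ge1$.

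Write $x=(x',x'')\in\mathbb R^r\times\mathbb R^{D-r}$, with $\|x''\|=0$ if $r=D$. The template is a bowl with a flat top and one bump:
$$b(x)=\min\Big\{2,\ \max\big\{\gamma,\ (\lambda\|x'\|)^p,\ (\lambda\|x''\|)^\alpha\big\}\Big\},\qquad f=\frac12-\frac{b-\gamma}{48}+\psi.$$
The possible shifts $x_1,\dots,x_I$ are the points of $o+(2\rho\mathbb Z^r\times\{0\})$ within distance
$$\sigma=\frac{\gamma^{1/p}}{2\lambda\sqrt{T\gamma^2}}\le\frac14$$
of $o$.

*The assumptions hold.* The map $y\mapsto\min\{2,y^p\}$ is $\alpha$-Hölder on $[0,\infty)$ with constant 3. So $b$ is $\alpha$-Hölder with constant $3\lambda^\alpha\le24$, and Assumption 1 holds with $L=1$. The gap is
$$f^*-f(x)=\frac{b(x)-\gamma}{48}+\min\big\{\epsilon,\tfrac12\|x\|^\alpha\big\}.$$
If $x\notin\mathcal X$, then $\|x-x_i\|\ge1/4$ and $b(x-x_i)=2$. This gives Assumption 2 with $\beta=1/48$.

For Assumption 3, the levels $u<\epsilon$ and $u\ge1/48$ need $O(1)$ balls, as before. For $\epsilon\le u<1/48$, a gap of at most $u$ forces $\|x'\|=O(u^{1/p})$ and $\|x''\|=O(u^{1/\alpha})$. This set is covered by $O(u^{-d_r})=O(u^{-d})$ balls of radius $u^{1/\alpha}$.

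*Lemma B.1 applies.* Put $b_0=b(\cdot-o)$ and $b_i=b(\cdot-x_i)$, and let
$$\mu_i=f(\cdot-x_i),\qquad\mu_0=\frac12-\frac{b_0-\gamma}{48},\qquad\omega=\frac{b_0}\gamma.$$
Since $p\le2$, the map $y\mapsto\max\{\sqrt\gamma,y^{p/2}\}$ is Lipschitz with constant $\gamma^{1/2-1/p}$. The shifts differ from $o$ only in the first $r$ coordinates, so
$$\big|\sqrt{b_i}-\sqrt{b_0}\big|\le\lambda\sigma\gamma^{1/2-1/p}=\frac1{2\sqrt{T\gamma}}\le\frac{\sqrt\gamma}2\le\frac{\sqrt{b_0}}2.$$
This has two consequences. First, $b_i\ge b_0/4$, so $g_i\ge\frac\gamma{48}(\omega/4-1)_+\ge\epsilon(\omega/4-1)$. Second, $|b_i-b_0|\le\frac32\sqrt{\omega/T}$, so
$$(\mu_i-\mu_0)^2\le2\epsilon^2\mathbf 1_{C_i}+\frac\omega{512T}.$$
The formula for the gap gives $g_i\ge\epsilon$ outside $C_i$. Finally, $\gamma^{-d_r}=(T\gamma^2)^{1+r/2}$, and therefore
$$I\ge(\sigma/2\rho)^r=\big(4\lambda(2c)^{1/\alpha}\big)^{-r}\,T\gamma^2.$$
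For small $c$, this is at least $\max\{4,128T\epsilon^2\}$.

*Conclusion.* Draw $s_1,\dots,s_M$ independently and uniformly from $\{x_1,\dots,x_I\}$. Fix $m$ and condition on the other shifts. The server and the other clients can then be simulated without knowing $s_m$, so client $m$ follows a randomized single-agent policy. By Lemma B.1 with $n=T$, its expected regret is at least $T\epsilon/5$. Summing over $m$ shows that some choice of shifts has
$$\frac{\mathbb E[R(T)]}M\ge\frac c5\,T^{\frac{\kappa+1}{\kappa+2}}.\qquad∎$$

**Proof of Remark 3.2.** Take $d=D/\alpha$, $\gamma=T^{-1/(d+2)}$ and $f=\frac12+\psi$. Draw the shifts independently and uniformly from $2\rho\mathbb Z^D\cap\mathcal X$. This set has at least $(2\rho)^{-D}=(2(2c)^{1/\alpha})^{-D}T\gamma^2$ points. Apply Lemma B.1 to each client as above, with $\mu_0=\frac12$ and $\omega=0$. ∎
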